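# Smoothed Complexity of Reduced-Space Branch-and-Bound with Branching on Dependent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of reduced-space global optimization can grow exponentially with the depth of a model or the horizon of a dynamic system. Empty McCormick objects make it possible to branch on intermediate factors as well as on decision variables. This paper analyzes an algorithm that does so and reselects its reduced variables at every node. We consider $d$ decision variables and $n$ factors, constrained to bounded intervals and computed by $C^2$ operations with known derivative bounds. Each operation is perturbed by a random affine function of its arguments, with independent coefficients uniform on $[-\sigma,\sigma]$, and the perturbed problem is solved to tolerance $\epsilon$. For fixed $d$, the expected number of nodes is at most $\sigma^{-d}\epsilon^{-d/2}V$ times a polynomial in $n$, the derivative bounds, and $\log(1/\epsilon)$. Here $V$ measures the volume of the true solution sets, maximized over perturbations of size $2\sigma$. No stability or conditioning assumption is needed. For $C^\infty$ discrete-time systems with horizon $T$ and $\sigma=1/T$, the exponential growth rate in $T$ is at most the topological entropy. We also show that the perturbation cannot be dropped for algorithms based on pointwise evaluations. Finally, we give an unperturbed system on which the algorithm is polynomial in $T$, while convex state enclosures on boxes of decision variables require exponentially many boxes.

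**Keywords** McCormick relaxations · Reduced space optimization · Global dynamic optimization · Smoothed analysis · Topological entropy

## 1 Introduction

McCormick's technique [16] builds convex relaxations of a factorable function one operation at a time. It does not add the intermediate factors to the optimization problem, so it allows branch-and-bound to work in the space of a few decision variables even when the model is an algorithm, an implicit function, or a dynamic system [17, 21, 23]. The price is that errors made in early operations are amplified by later ones. Convergence is typically of second order, but the known bounds on its prefactor generally grow exponentially with the depth of the expression [6] or the time horizon [20]. This prefactor largely determines the size of the search tree [25]. Bounds that are uniform in time have been obtained under stability assumptions [14].

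To make the question precise, let $p\in\mathbb R^d$ be the decision vector and define $n>d$ factors by

$$v_i(p)=p_i\quad(i\le d),\qquad v_j(p)=g_j\big(v_1(p),\dots,v_{j-1}(p)\big)\quad(d<j\le n). \tag{1}$$

We consider the problem

$$\min_p\ f(v(p))\quad\text{s.t.}\quad v(p)\in[-1,1]^n, \tag{2}$$

where $f$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$. A nonconvex objective is included by making it the last factor. The bounds represent, after scaling, the decision box, a priori bounds, and path constraints. We think of $d$ as small and $n$ as large.

Exponential growth in $n$ has two possible causes. The $d$-dimensional solution set $\{v(p)\}$ may really be exponentially large, as it is for a chaotic system. Alternatively, the set may be small while its relaxations are weak. The objective of this paper is to determine whether the second cause can be removed.

Our starting point is the work of Ye and Scott [27], who extended McCormick's rules to *empty* objects so that constraints can refine relaxations, as in [26], without destroying convexity on infeasible parts of the domain. Their motivation was to use the constraints already present in a problem. The same device permits constraints created by *branching*. If we split the range of a dependent factor, each child has relaxations that need only hold on a thin part of the decision space and may be empty elsewhere. An error that would otherwise be amplified can then be absorbed into a small change of $p$. The difficulty is to keep the search from moving into the $n$-dimensional space, where relaxations can admit exponentially many boxes that contain no true solution.

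Several ingredients of our approach are known. Full-space solvers branch on auxiliary variables according to their influence on the relaxation error [24]. Our node relaxations are of Krawczyk type [15], written in local coordinates as in continuation methods [19] and chosen by maximal volume [12]. Absorbing errors into the parameters is the idea behind shadowing [18] and shrink wrapping [3]. The analysis uses randomly shifted grids [2], continuous amortization [8], and the smoothed model of Spielman and Teng [22].

The closest complexity results known to us are the following. The smoothed analysis of subdivision in [10] treats one polynomial equation and is exponential in the ambient dimension. The manifold tracing algorithm in [5] is polynomial in the ambient dimension, but needs seed points and has a cost that depends on the conditioning of the equations. In our setting that conditioning can be exponentially bad. Cheung and Cucker [9] showed that perturbed sparse matrices are nevertheless well conditioned *componentwise*, and we use a related argument along the whole solution set.

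In this paper, we give an algorithm that solves (2) to tolerance $\epsilon$ when the $g_j$ are $C^2$ with known derivative bounds $L$ and $H$. If every operation is given an independent, uniformly distributed affine perturbation of size $\sigma$, its expected number of nodes satisfies

$$\mathbb E N\le \big(nLH\log_2(2/\epsilon)\big)^{O(d)}\,\sigma^{-d}\,\epsilon^{-d/2}\,V,$$

where $V$ is the largest volume of the solution sets under perturbations of size $2\sigma$ (Theorem 3). Thus, for fixed $d$, overestimation costs only a polynomial factor. For Laplace perturbations and small $\epsilon$, and outside an event of probability at most $n^2\mathrm e^{-1/\sigma}$, the expected node count is within a polynomial factor of the covering numbers of these sets (Corollary 1). For $C^\infty$ dynamic systems and small perturbations, its growth with the horizon is controlled by topological entropy, however sensitive individual trajectories may be (Theorem 5).

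These results concern the perturbed problem, whose solution need not be close to that of the original. Some such hypothesis is necessary (Proposition 2), and for unperturbed problems we give a bound involving a condition number (Theorem 2). All computations are in exact real arithmetic.

Definitions are collected in §2 and the algorithm is given in §3. Its complexity is established in §4. Section 5 treats dynamic optimization, and §6 concludes.

## 2 Factorable Problems and Their Solution Sets

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $0<\epsilon<1$.

**Assumption 1** Each $g_j$ is $C^2$ and depends only on the variables in a known nonempty set $S_j\subset\{1,\dots,j-1\}$. Constants $L\ge2$ and $H\ge1$ are known such that $\sum_i|\partial_ig_j|\le L$ and $\sum_{i,l}|\partial_i\partial_lg_j|\le H$ on $[-2,2]^{j-1}$.

These bounds concern single operations, not their composition. We write $\Gamma\equiv nLH\log_2(2/\epsilon)$.

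**Definition 1** An *$\epsilon$-enclosure* is a finite family of polytopes in $[-1,1]^n$ such that every feasible $v(p)$ lies in one of them, and every point of each polytope is within $\|\cdot\|_\infty$-distance $\epsilon$ of $v(p)$ for some $p$.

An $\epsilon$-enclosure solves (2) in the usual sense. If it has no points, the problem is infeasible. Otherwise, minimizing $f$ over the polytopes gives a lower bound $f^{\rm L}$, and near the minimizer there is a point $v(p)$ with $f(v(p))\le f^{\rm L}+\epsilon$ and $\|v(p)\|_\infty\le1+\epsilon$.

**Definition 2** For $d\le k\le n$, let $v^k\equiv(v_1,\dots,v_k)$ and

$$P_k\equiv\{p:\|v^k(p)\|_\infty\le1+1/n\},\qquad M_k\equiv v^k(P_k).$$

We call the $M_k$ the *solution sets*. For $F\subset\{1,\dots,k\}$ with $|F|=d$, define

$$V_{k,F}\equiv\int_{P_k}|\det Dv_F(p)|\,dp,\qquad V\equiv\max_{k,F}V_{k,F}.$$

The $d$-dimensional volume of $M_k$ lies between $\max_FV_{k,F}$ and $\sum_FV_{k,F}$. By the area formula, $V_{k,F}$ is also the integral over $z$ of the number of solutions of $v_F(p)=z$ in $P_k$. Hence $V$ measures how often the model folds. It can be small when derivatives are exponentially large.

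**Definition 3** For $\xi=(a,b)\in\mathbb R^m$, where $m\equiv\sum_j(|S_j|+1)\le n^2$, the *perturbed problem* is obtained by replacing each $g_j(x)$ with

$$g_j(x)+\sum_{i\in S_j}a_{ji}x_i+b_j.$$

Its volume is denoted by $V(\xi)$. If $\|\xi\|_\infty\le1$, it satisfies Assumption 1 with $L+n$ in place of $L$, and we run our algorithm with that constant.

For $x\in\mathbb R^k$, let $G_j(x)\equiv x_j-g_j(x)$ for $d<j\le k$, and let $J(x)$ be the Jacobian of $G$. The zeros of $G$ are the points $v^k(p)$. The last $k-d$ columns of $J$ form a unit triangular matrix, so $J$ has full row rank. For $w\in\mathbb R^k$ with positive entries, let $\|y\|_w\equiv\max_i|y_i|/w_i$ and $w^F\equiv\prod_{i\in F}w_i$.

**Definition 4** With $e_j$ the unit vector associated with equation $j$, define

$$\kappa_j(x,w)\equiv\min\{\|y\|_w:J(x)y=e_j\},\qquad K(x)\equiv\max\{1,\max_j\kappa_j(x,\mathbf 1)\}.$$

Thus $\kappa_j$ is the size of the best correction for a unit error in operation $j$. The correction may change $p$ as well as the dependent factors.

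**Definition 5** Let $|F|=d$, let $\bar F$ be its complement in $\{1,\dots,k\}$, and suppose that the column submatrix $J_{\bar F}$ of $J=J(x)$ is nonsingular. Define $R\in\mathbb R^{k\times(k-d)}$ and $A\in\mathbb R^{k\times d}$ by their row blocks:

$$R_F=0,\quad R_{\bar F}=J_{\bar F}^{-1},\qquad A_F=I,\quad A_{\bar F}=-J_{\bar F}^{-1}J_F.$$

Then $y=Ay_F+RJy$ for all $y$. We call $F$ *dominant* for $(x,w)$ if it maximizes $|\det J_{\bar F}|/w^F$.

**Lemma 1**

1. *For all $p$ and $F$, $|\det Dv_F(p)|=|\det J_{\bar F}(v^k(p))|$.*
2. *If $F$ is dominant for $(x,w)$, then $|A_{li}|w_i\le w_l$ for all $l$ and all $i\in F$, and $\kappa_j\le\|Re_j\|_w\le(d+1)\kappa_j$.*
3. *If $x_1,\dots,x_{k-1}\in[-2,2]$, then $K(x)\le L^n$.*

*Proof* 1. Let $B_F$ be the Jacobian of $x\mapsto(x_F,G(x))$ at $v^k(p)$, so $|\det B_F|=|\det J_{\bar F}|$. For $F_0=\{1,\dots,d\}$, the matrix $B_{F_0}$ is unit triangular and the first $d$ columns of its inverse are $Dv^k$. Hence $B_FB_{F_0}^{-1}$ is block triangular with diagonal blocks $Dv_F$ and $I$.

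2. For $l\notin F$, Cramer's rule gives $|A_{li}|=|\det J_{\bar F'}|/|\det J_{\bar F}|$ with $F'=(F\setminus\{i\})\cup\{l\}$. This is at most $w_l/w_i$ by dominance. The case $l\in F$ is trivial. Since $JRe_j=e_j$, we have $\kappa_j\le\|Re_j\|_w$. If $y$ attains $\kappa_j$, then $Re_j=y-Ay_F$ and $\|Ay_F\|_w\le d\|y\|_w$.

3. Solve $Jy=e_j$ by forward substitution with $y_l=0$ for $l<j$. Then $|y_l|\le L^{l-j}$ for $l\ge j$. □

## 3 Branching on Dependent Factors

Let $\delta$ be the largest integer power of $1/2$ such that, with $D\equiv1+\lceil\log_2(5HL^n/\delta)\rceil$,

$$\delta\le\min\Big\{\frac1L,\ \frac1H,\ \frac1{96dn^2D}\Big\}\quad\text{and}\quad16dn\delta^2\le\epsilon. \tag{3}$$

These conditions hold for powers of $1/2$ near $\sqrt\epsilon\,\Gamma^{-C}$ when $C$ is large enough. Therefore $1/\delta\le\Gamma^C\epsilon^{-1/2}$ and $D\le\Gamma^C$. We also set

$$\gamma\equiv8dn\delta,\qquad\lambda\equiv\frac1{12nD},\qquad\text{so that}\quad\gamma\le\lambda\le\tfrac1{12}.$$

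### 3.1 Node Relaxations

Let $X\subset\mathbb R^k$ be a box with center $c$ and side lengths $w$. Let $\hat X\equiv\{x:\|x-c\|_w\le1\}$ be the box of twice the size, and let $\omega_j\equiv\max_{i\in S_j}w_i$.

**Definition 6** The *amplified error* of operation $j$ on $X$ is

$$\alpha_j(X)\equiv H\omega_j^2\,\kappa_j(c,w).$$

The box $X$ is *regular* if $\alpha_j(X)\le8\delta$ for all $d<j\le k$ and $\hat X_i\subset[-2,2]$ for all $i<k$.

Since $G$ is affine in $x_k$, Assumption 1 gives, for regular $X$ and $x\in\hat X$,

$$\big|\big((J(x)-J(c))y\big)_j\big|\le H\omega_j^2\|y\|_w. \tag{4}$$

**Lemma 2** *If $X$ is regular and $x\in\hat X$, then $\frac45\kappa_j(c,w)\le\kappa_j(x,w)\le\frac54\kappa_j(c,w)$.*

*Proof* Let $B$ be the right inverse of $J(c)$ whose columns attain the values $\kappa_j(c,w)$, and let $E=B(J(x)-J(c))$. By (4), the operator norm of $E$ for $\|\cdot\|_w$ is at most $\sum_j\alpha_j(X)\le8n\delta\le1/12$. The result follows from $J(x)=J(c)(I+E)$. □

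**Definition 7** Let $X$ be regular. Choose a dominant $F$ for $(c,w)$, breaking ties in a fixed way, with matrices $A$ and $R$. Define

$$\ell(z)\equiv c+A(z-c_F)-RG(c),\qquad\rho\equiv\frac H2\sum_j\omega_j^2|Re_j|,$$

where the absolute value is taken componentwise. If $X\cap[-1,1]^k=[x^{\rm L},x^{\rm U}]$ is nonempty, define the McCormick object

$$\mathcal V_X(z)\equiv\big(x^{\rm L},\ x^{\rm U},\ \ell(z)-\rho,\ \ell(z)+\rho\big),\qquad z\in\mathbb R^d.$$

Its enclosure is $[x^{\rm L},x^{\rm U}]\cap[\ell(z)-\rho,\ell(z)+\rho]$. Since $\ell(z)_F=z$ and $\rho_F=0$, the union of these enclosures over $z$ is the polytope

$$Q_X\equiv\{x\in X\cap[-1,1]^k:|x-\ell(x_F)|\le\rho\}.$$

We use the same formula, giving $Q_X=\emptyset$, when $X$ misses $[-1,1]^k$.

The reduced variables $z$ at this node are the factors in $F$. The object $\mathcal V_X(z)$ is empty at values of $z$ that conflict with the bounds or with earlier branching decisions. Deciding whether it is empty for all $z$ is a linear program in $d$ variables. The next lemma shows that $Q_X$ is valid and that all of its points are close to true solutions.

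**Lemma 3** *Let $X$ be regular.*

1. *Every zero of $G$ in $X\cap[-1,1]^k$ lies in $Q_X$.*
2. *Let $u\in Q_X$ and $0\le t\le\lambda$. If $|z_i-u_i|\le tw_i/d$ for all $i\in F$, then $G$ has a zero $x$ with $x_F=z$ and $\|x-u\|_w\le t+2\gamma$.*

*Proof* Let $\zeta(x)=G(x)-G(c)-J(c)(x-c)$. On $\hat X$ we have $|\zeta_j|\le H\omega_j^2/2$, and hence $|R\zeta|\le\rho$. The identity in Definition 5 gives $x-\ell(x_F)=RG(x)-R\zeta(x)$. Since $R$ is injective,

$$G(x)=0\iff x=\ell(x_F)-R\zeta(x). \tag{5}$$

This proves Part 1.

By Lemma 1, $\|\rho\|_w\le\frac{d+1}2\sum_j\alpha_j(X)\le\gamma$ and $\|\ell(z)-\ell(u_F)\|_w\le t$. Thus every point $x$ of the box $Z=\ell(z)+[-\rho,\rho]$ satisfies $\|x-u\|_w\le t+2\gamma\le1/4$. In particular, $Z\subset\hat X$. The map $x\mapsto\ell(z)-R\zeta(x)$ takes $Z$ into itself. By (4), its Lipschitz constant is at most $(d+1)\sum_j\alpha_j(X)\le2\gamma<1$. Its fixed point has $x_F=z$ and is a zero of $G$ by (5). □

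### 3.2 The Algorithm

Draw $s$ uniformly from $[0,1)^n$. A *grid interval of level $\nu$* for coordinate $i$ is a closed interval between consecutive points of $s_i+2^{-\nu}\mathbb Z$. Every box below is a product of grid intervals.

**Definition 8** The *branching set* $I(X)$ consists of all $i$ such that either $w_i>\delta$, or there is a $j$ with $\alpha_j(X)>\delta$, $i\in S_j$, and $w_i=\omega_j$.

In words, we bisect every wide factor and the widest arguments of every operation whose amplified error is too large. A node is a pair $(X,I)$, where $I$ lists the bisections still pending. Factors are introduced one at a time.

---

**Algorithm 1** Branching on dependent factors

1. $\mathcal S\leftarrow\{(X,\emptyset): X\subset\mathbb R^d\text{ is a grid cube of width }\delta\text{ that meets }[-1,1]^d\}$
2. **while** $\mathcal S\ne\emptyset$ **do**
3. &emsp;Remove a node $(X,I)$ from $\mathcal S$ and let $k$ be the dimension of $X$.
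4. &emsp;**if** $Q_X=\emptyset$ **then** discard the node and return to line 2.
5. &emsp;**if** $I=\emptyset$ **then** $I\leftarrow I(X)$.
6. &emsp;**if** $I\neq\emptyset$ **then** bisect $X$ in coordinate $i=\min I$ and add both halves to $\mathcal S$, each with the list $I\setminus\{i\}$.
7. &emsp;**else if** $k<n$ **then** add $(X\times Y,\emptyset)$ to $\mathcal S$ for each level-0 grid interval $Y$ of coordinate $k+1$ that meets $[-1,1]$.
8. &emsp;**else** output $Q_X$.

---

Each node requires the values and gradients of the $g_j$ at one point, $O(n)$ linear programs, and at most $\binom nd$ determinants. We denote the total number of nodes by $N$.

**Lemma 4** *Every box generated by Algorithm 1 is regular.*

*Proof* Call a node *fresh* if it is created with $I=\emptyset$. We show by induction that all nodes are regular and that fresh nodes satisfy $\alpha_j\le\frac52\delta$. The initial nodes are fresh and have no operations.

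Let $X$ be a fresh node that is not discarded, and suppose first that $I(X)\ne\emptyset$. Each descendant $X'$, up to and including the next fresh ones, is a sub-box of $X$ with $w/2\le w'\le w$. Hence $\hat X'\subset\hat X$, and Lemma 2 gives $\kappa_j(c',w')\le2\kappa_j(c',w)\le\frac52\kappa_j(c,w)$. Therefore,

$$\alpha_j(X')\le\tfrac52(\omega_j'/\omega_j)^2\alpha_j(X)\le\tfrac{25}4\delta,$$

so $X'$ is regular. Now let $X'$ be fresh. If $\alpha_j(X)\le\delta$, then $\alpha_j(X')\le\frac52\delta$. If $\alpha_j(X)>\delta$, all widest arguments of $g_j$ have been bisected. Since widths are powers of two, $\omega_j'\le\omega_j/2$, and so $\alpha_j(X')\le\frac{25}{16}\delta$.

Suppose next that $I(X)=\emptyset$ and $k<n$. All widths are at most $\delta$ and $X$ meets $[-1,1]^k$, so $\hat X\subset[-2,2]^k$. A solution of $J(c)y=e_j$ extends to the next dimension by $y_{k+1}=\nabla g_{k+1}(c)\cdot y$. This entry satisfies $|y_{k+1}|\le L\delta\|y\|_w\le\|y\|_w$, and the new width is 1. Hence the existing $\alpha_j$ do not increase and remain at most $\delta$. The $(k+1)$st coordinate vector shows that $\kappa_{k+1}\le1$, so $\alpha_{k+1}\le H\delta^2\le\delta$. □

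The next lemma shows that a very narrow side always has a cause that persists at the current node.

**Lemma 5** *Let $X$ be a generated box and let $x\in\hat X$. If $w_i<\delta$, there is an operation $j\le k$ with $i\in S_j$ such that*

$$Hw_i^2\,\kappa_j(x,w)\ge\delta/5. \tag{6}$$

*Moreover, $\min_iw_i\ge\delta/(5HK(x))\ge\delta/(5HL^n)$.*

*Proof* Let $X'$ be the ancestor at which the latest bisection of coordinate $i$ was scheduled on line 5. Then $w_i'=2w_i\le\delta$. By Definition 8, $4Hw_i^2\kappa_j(c',w')>\delta$ for some $j$ with $i\in S_j$.

The truncation $x'$ of $x$ to the dimension of $X'$ lies in $\hat X'$. Truncating a solution of $J(x)y=e_j$ gives a solution of $J(x')y'=e_j$ with $\|y'\|_{w'}\le\|y\|_w$. Thus, by Lemma 2,

$$\kappa_j(x,w)\ge\kappa_j(x',w')\ge\tfrac45\kappa_j(c',w'),$$

which proves (6). The last claim is trivial if no width is below $\delta$. Otherwise, apply (6) to the smallest width and use $\kappa_j(x,w)\le K(x)/\min_iw_i$ and Lemma 1. □

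**Theorem 1** *Under Assumption 1, Algorithm 1 terminates and outputs an $\epsilon$-enclosure, for every shift $s$.*

*Proof* By Lemma 5, all grid intervals used have level less than $D$. Along a path in the search tree, each node introduces a new pair consisting of a coordinate and a level. Paths therefore have at most $nD$ nodes. Each node has at most four children, so the tree is finite.

Let $v(p)$ be feasible. Its truncation lies in an initial box. By Lemma 3, a node containing it is never discarded, and either has a child containing it or outputs a polytope containing it.

Finally, an output node has all widths at most $\delta$. By Lemma 3 with $t=0$, each point of its polytope is within $2\gamma\delta\le\epsilon$ of a zero of $G$. This zero is the limit of the iteration in that lemma. □

*Remark 1* Our analysis needs only the affine objects $\mathcal V_X$. The rules of [27] allow these possibly empty objects to be refined further, or passed to other factorable functions, with convexity retained on all of $\mathbb R^d$. Using such relaxations or an incumbent to discard additional nodes only removes subtrees, so the bounds below remain valid.

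## 4 Complexity of the Algorithm

### 4.1 Counting Nodes

We charge each node to a nearby piece of the true solution set. For a box $X$, let

$$X^+\equiv\{x:\|x-c\|_w\le\tfrac12+3\lambda\}\subset\hat X.$$

A point could lie in exponentially many of these enlarged boxes. The random shift prevents this on average.

**Lemma 6** *For any fixed $x\in\mathbb R^k$, the expected number of nodes of dimension $k$ with $x\in X^+$ is at most $\mathrm e\,2^dnD$.*

*Proof* Consider the nodes of dimension at most $k$ whose enlarged box contains the corresponding truncation of $x$. This family is closed under taking parents and contains at most $2^d$ initial nodes.

Call a pair $(i,\nu)$ with $i\le k$ and $0\le\nu<D$ *near* if $x_i$ is within $3\lambda2^{-\nu}$ of $s_i+2^{-\nu}(2\mathbb Z+1)$ when $\nu\ge1$, or of $s_i+\mathbb Z$ when $\nu=0$. A node has at most two children in the family, and it has two only if the pair introduced by those children is near. If $Z$ pairs are near, the family therefore has at most $2^{d+Z}$ leaves and at most $nD\,2^{d+Z}$ nodes.

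Choose the integer $q$ with $2^{q-1}<nD\le2^q$, so that $3\lambda<2^{-q-1}$. Let $t_1,t_2,\dots$ be the binary digits of the fractional part of $x_i-s_i$. For $\nu\ge1$, let $\chi_\nu$ be the indicator of $t_\nu\ne t_{\nu+1}$, and put $\chi_0=1$. The $\chi_\nu$ with $\nu\ge1$ are independent fair bits. If $(i,\nu)$ is near, then almost surely

$$\chi_\nu=1,\qquad\chi_{\nu+1}=\dots=\chi_{\nu+q}=0.$$

Two such patterns cannot overlap, and different coordinates are independent. Hence any given $r$ pairs are all near with probability at most $2^{-qr}$. Since $2^Z$ counts the sets of near pairs, $\mathbb E\,2^Z\le(1+2^{-q})^{nD}\le\mathrm e$. □

**Definition 9** Let $p\in P_k$ and $x=v^k(p)$. For each $F$ with $J_{\bar F}(x)$ nonsingular and each $i\in F$, define the *cancellation ratio*

$$\theta_{F,i}\equiv\min\big\{|A_{li}/R_{lj}|:\ l\notin F,\ d<j\le k,\ i\in S_j,\ R_{lj}\ne0\big\},$$

with $\min\emptyset=+\infty$. Summing over these $F$, define

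$$\Phi_k(p)\equiv\sum_F|\det J_{\bar F}(x)|\prod_{i\in F}\mu_{F,i},\qquad\mu_{F,i}\equiv\max\big\{1,\min\{K(x),1/\theta_{F,i}\}\big\}.$$

Since $A_{li}=-\sum_jR_{lj}J_{ji}$, the ratio $\theta_{F,i}$ is small only when factor $i$ has a much smaller effect on some factor $l$ than one of the operations that use it. Large derivatives alone do not make it small.

**Proposition 1** *Under Assumption 1, the expectation over $s$ satisfies*

$$\mathbb E_sN\le\Gamma^{Cd}\epsilon^{-d/2}\sum_{k=d}^n\int_{P_k}\Phi_k(p)\,dp.$$

*Proof* Call a node *active* if $Q_X\ne\emptyset$. Initial nodes are active and all other nodes have active parents. Thus $N$ is at most five times the number of active nodes.

Let $X$ be an active box of dimension $k$, let $u\in Q_X$, and let $\Pi_X=\{p\in P_k:v^k(p)\in X^+\}$. Apply Lemma 3 with $t=\lambda$. The resulting zeros are within $3\lambda$ of $u$ in $\|\cdot\|_w$. They lie in $X^+$, and they lie in $M_k$ because $w_i\le1$ and $3\lambda\le1/n$. So, for the set $F$ used at this node, $v_F(\Pi_X)$ contains a box of volume $(2\lambda/d)^dw^F$. The area formula and Lemma 1 give

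$$\Big(\frac{2\lambda}d\Big)^d\le\int_{\Pi_X}\max_F\frac{|\det J_{\bar F}(v^k(p))|}{w^F}\,dp. \tag{7}$$

Fix $p\in\Pi_X$, put $x=v^k(p)$, and now let $F$ be dominant for $(x,w)$. We claim that

$$1/w_i\le(5H/\delta)\,\mu_{F,i},\qquad\forall i\in F. \tag{8}$$

This is clear if $w_i\ge\delta$. Otherwise, take $j$ from Lemma 5. Since $\kappa_j\le\|Re_j\|_w$, some $l\notin F$ satisfies $Hw_i^2|R_{lj}|/w_l\ge\delta/5$. Dominance gives $w_l\ge|A_{li}|w_i$, and therefore

$$w_i\ge\frac\delta{5H}\,\frac{|A_{li}|}{|R_{lj}|}\ge\frac\delta{5H}\,\theta_{F,i}.$$

Together with $w_i\ge\delta/(5HK(x))$, this proves (8).

Combining (7) and (8),

$$1\le\Big(\frac{5dH}{2\lambda\delta}\Big)^d\int_{\Pi_X}\Phi_k(p)\,dp.$$

Sum this over all active nodes and take expectations. Neither $P_k$ nor $\Phi_k$ depends on $s$, so Lemma 6 applies at each $p$. The result follows from the bounds on $1/\delta$ and $D$. □

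**Theorem 2** *Let Assumption 1 hold and let $K^*$ be the supremum of $K(v^k(p))$ over all $k$ and all $p\in P_k$. Then*

$$\mathbb E_sN\le\Gamma^{Cd}(K^*)^d\,\epsilon^{-d/2}\,V.$$

*Proof* Use $\mu_{F,i}\le K^*$ and Lemma 1 in Proposition 1. There are at most $n^{d+1}$ pairs $(k,F)$. □

### 4.2 The Smoothed Bound

The constant $K^*$ can be exponentially large even after perturbation. We therefore estimate the cancellation ratios instead. The tool is a change of the perturbation that alters derivatives while keeping a given solution fixed.

**Lemma 7** *For $\tau=(\tau_{ji})$ with $d<j\le k$ and $i\in S_j$, define*

$$\Theta_\tau(p,a,b)\equiv(p,a+\tau,b'),\qquad b_j'\equiv b_j-\sum_i\tau_{ji}v_i(p,\xi),$$

*where $\tau$ is extended by zero to $j>k$. Then $\Theta_\tau$ preserves Lebesgue measure, leaves $v$ unchanged, and replaces $J_{ji}$ by $J_{ji}-\tau_{ji}$. If $p\in P_k(\xi)$, it changes $\xi$ by at most $3\|\tau\|_1$ in the $1$-norm.*

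*Proof* The map $(p,a,b)\mapsto(v,a)$ is a bijection with inverse given by $b_j=v_j-g_j(v)-\sum_ia_{ji}v_i$. Its Jacobian determinant is $\pm1$. In the coordinates $(v,a)$, $\Theta_\tau$ is translation of $a$ by $\tau$. The last claim holds because $|v_i|\le2$ for $i\le k$. □

**Lemma 8** *Let $0<\sigma\le1$. Let $\pi,\bar\pi\ge0$ be measurable functions on $\mathbb R^m$ such that $\pi$ vanishes outside $[-1,1]^m$ and $\pi(\xi')\le\bar\pi(\xi)$ whenever $\|\xi'-\xi\|_1\le\sigma$. Then*

$$\int\mathbb E_sN(\xi)\,\pi(\xi)\,d\xi\le\Gamma^{Cd}\sigma^{-d}\epsilon^{-d/2}\int V(\xi)\,\bar\pi(\xi)\,d\xi.$$

*Proof* Fix $k$ and $F$. Put $L'=L+n$ and $\hat\mu_i=\max\{1,\min\{(L')^n,1/\theta_{F,i}\}\}$. By Lemma 1, $\mu_{F,i}\le\hat\mu_i$ wherever $\pi>0$. Let

$$W(p,\xi)=\mathbf 1_{\{p\in P_k(\xi)\}}\,|\det J_{\bar F}|.$$

Let the entries $\tau_{ji}$ with $i\in F\cap S_j$ be independent and uniform on $[-t,t]$, where $t=\sigma/(3dn)$, and let all other entries be zero. Then $3\|\tau\|_1\le\sigma$. The map $\Theta_\tau$ changes only the columns of $J$ in $F$, so it leaves $W$ and $R$ unchanged. By Lemma 7,

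$$\iint\pi W\prod_{i\in F}\hat\mu_i\,dp\,d\xi\le\iint\bar\pi W\;\mathbb E_\tau\prod_{i\in F}(\hat\mu_i\circ\Theta_\tau)\,dp\,d\xi. \tag{9}$$

Fix $(p,\xi)$ with $W>0$. Under $\Theta_\tau$, the entry $A_{li}$ becomes $A_{li}+\sum_jR_{lj}\tau_{ji}$. Hence $\hat\mu_i\circ\Theta_\tau$ depends only on column $i$ of $\tau$, and the $d$ terms of the product are independent.

Each ratio $A_{li}/R_{lj}$ in Definition 9 becomes $\tau_{ji}$ plus a quantity independent of $\tau_{ji}$. It therefore has absolute value at most $u$ with probability at most $u/t$. There are at most $n^2$ such ratios, so

$$\mathbb E_\tau(\hat\mu_i\circ\Theta_\tau)\le1+\int_1^{(L')^n}\frac{n^2}{ty}\,dy=1+\frac{3dn^4\ln L'}\sigma\le\frac{\Gamma^C}\sigma.$$

Thus (9) is at most $\Gamma^{Cd}\sigma^{-d}\int V_{k,F}\,\bar\pi\,d\xi$. Sum over $k$ and $F$, and apply Proposition 1 with $L'$ in place of $L$. □

**Theorem 3** *Let Assumption 1 hold and let $0<\sigma\le1/2$. Apply Algorithm 1 to the perturbed problem, and take expectations over $s$ and $\xi$.*

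1. *If the entries of $\xi$ are independent and uniform on $[-\sigma,\sigma]$, then*
$$\mathbb EN\le\Gamma^{Cd}\sigma^{-d}\epsilon^{-d/2}\sup_{\|\xi\|_\infty\le2\sigma}V(\xi).$$
2. *If $\xi$ has the Laplace density $(2\sigma)^{-m}\mathrm e^{-\|\xi\|_1/\sigma}$, then the event $\mathcal E=\{\|\xi\|_\infty\le1\}$ has probability at least $1-n^2\mathrm e^{-1/\sigma}$, and*
$$\mathbb E[N\mathbf 1_{\mathcal E}]\le\Gamma^{Cd}\sigma^{-d}\epsilon^{-d/2}\;\mathbb EV(\xi).$$

*Proof* For Part 1, apply Lemma 8 with $\sigma/m$ in place of $\sigma$. Let $\pi$ be the uniform density, and let $\bar\pi$ equal $(2\sigma)^{-m}$ on the cube $\|\xi\|_\infty\le(1+1/m)\sigma$ and zero elsewhere. Its integral is at most $\mathrm e$.

For Part 2, let $\pi$ be the Laplace density restricted to $\mathcal E$, and let $\bar\pi$ be $\mathrm e$ times the Laplace density. The probability estimate is a union bound. □

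### 4.3 Lower Bounds

Volume could in principle overstate the size of a set whose sheets lie very close together. We show next that this does not happen on average. Let $\mathcal N_k(\beta)$ be the least number of axis-parallel cubes of width $\beta$ that cover $M_k$.

**Theorem 4** *Let Assumption 1 hold, let $\xi$ have the Laplace density of Theorem 3, and let $0<\beta\le\sigma/(30Hn^2)$. Then, for all $k$ and $F$,*

$$\mathbb E\,\mathcal N_k(\beta)\ge\tfrac12\beta^{-d}\,\mathbb EV_{k,F}.$$

*Proof* Let $\Delta=\det J_{\bar F}$, and write $\langle\varphi\rangle=\mathbb E\int_{P_k}\varphi\,dp$. Then $\langle|\Delta|\rangle=\mathbb EV_{k,F}$, which is finite because $|\Delta|$ is bounded on $P_k$ by a polynomial in $\|\xi\|_\infty$.

Let $\mathcal J$ be the set of positions $(j,i)$ with $d<j\le k$ and $i\in S_j$. The determinant is affine in each entry. For $B\subset\mathcal J$, its mixed derivative with respect to the entries in $B$ is therefore a finite difference. With $t=\sigma/3$,

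$$\partial_B\Delta=t^{-|B|}\sum_{B'\subset B}(-1)^{|B'|}\,\Delta\circ\Theta_{t\mathbf 1_{B'}}.$$

By Lemma 7, the map $\Theta_{t\mathbf 1_{B'}}$ changes the Laplace density by a factor of at most $\mathrm e^{|B'|}$. Hence

$$\langle|\partial_B\Delta|\rangle\le\Big(\frac{3(1+\mathrm e)}\sigma\Big)^{|B|}\langle|\Delta|\rangle\le\Big(\frac{12}\sigma\Big)^{|B|}\langle|\Delta|\rangle.$$

Let $U=\sum_{B\ne\emptyset}(H\beta)^{|B|}|\partial_B\Delta|$. Since $|\mathcal J|\le n^2$,

$$\langle U\rangle\le\big((1+12H\beta/\sigma)^{n^2}-1\big)\langle|\Delta|\rangle\le\tfrac12\langle|\Delta|\rangle.$$

Call $p\in P_k$ *good* if $U<|\Delta|$. The remaining points contribute at most $\langle U\rangle$ to $\langle|\Delta|\rangle$, so good points contribute at least half of it.

Suppose $p$ is good and that $x=v^k(p)$ and $x'\in M_k$ lie in one cube of width $\beta$. Then $\tilde J(x'-x)=0$, where $\tilde J$ is the average of $J$ along the segment between them. It differs from $J(x)$ only on $\mathcal J$, by at most $H\beta$ in each entry. Thus $|\det\tilde J_{\bar F}-\Delta|\le U<|\Delta|$, and $\tilde J_{\bar F}$ is nonsingular. It follows that $x'_F=x_F$ implies $x'=x$.

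So $v_F$ is injective on the good points mapped into any one cube. By the area formula, they contribute at most $\beta^d$ to $V_{k,F}$. Summing over a minimal cover and taking expectations gives the result. □

**Corollary 1** *In Part 2 of Theorem 3, suppose that $\sqrt\epsilon\le\sigma/(30Hn^2)$. Then*

$$\mathbb E[N\mathbf 1_{\mathcal E}]\le\Gamma^{Cd}\sigma^{-d}\max_k\mathbb E\,\mathcal N_k(\sqrt\epsilon).$$

*Proof* Use $V\le\sum_{k,F}V_{k,F}$ and Theorem 4 with $\beta=\sqrt\epsilon$. □

The benchmark here is a cover of the solution sets chosen with full knowledge of them. For one particular objective, fewer nodes may suffice. The next result shows that Theorem 2 cannot hold without $K^*$.

**Proposition 2** *There are problems with $d=1$, $L=2$, $H=1$, and $V\le3$ on which any always-correct algorithm that accesses the operations through pointwise values and derivatives needs $\Omega(2^{n/2})$ evaluations to determine the optimal value with error less than $1/4$.*

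*Proof* Let $v_2=g_2(v_1)$, let $v_j=2v_{j-1}$ for $j\ge3$, and let $f(x)=x_n$. Fix a smooth unimodal bump $\varphi$ of height 1 supported in $[-1,1]$. Take either $g_2=0$ or $g_2(p)=-2^{1-n}\varphi((p-p_0)/r)$, where $r=(2^{1-n}\|\varphi''\|_\infty)^{1/2}$ and the support lies in $[-1,1]$.

For large $n$, Assumption 1 holds with the stated constants. Each dependent factor has total variation at most 1, so $V\le3$. The optimal values are $0$ and $-1/2$, respectively. There are $\lfloor1/r\rfloor$ choices of $p_0$ whose supports have disjoint interiors, and on input $g_2=0$ the algorithm must evaluate in each of them. □

## 5 Application to Dynamic Optimization

Consider the system

$$y_0=\psi_0(p),\qquad y_{t+1}=\psi(p,y_t),\qquad t=0,\dots,T-1, \tag{10}$$

where $y_t\in\mathbb R^{n_y}$ and $\psi_0,\psi$ are $C^\infty$. The factors are the components of $p,y_0,\dots,y_T$, so $n=d+(T+1)n_y$, and $L$ and $H$ do not depend on $T$. The arguments of each operation are among the components of $p$ and the preceding state. Definition 3 adds a separate affine perturbation at each time step.

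Write $z_t=(p,y_t)$ and $\Psi(p,y)=(p,\psi(p,y))$. Let $\Lambda$ be the compact set of points whose forward orbits under $\Psi$ stay in $[-1,1]^{d+n_y}$. Let $h_{\rm top}$ be the topological entropy of $\Psi$ on $\Lambda$, taken to be zero if $\Lambda$ is empty. We use the following consequence of its definition. For all $\beta,\eta>0$ and all large $t$, there are at most $\mathrm e^{(h_{\rm top}+\eta)t}$ orbit segments of length $t$ such that every orbit in $\Lambda$ stays within $\beta$ of one of them for its first $t$ terms.

That entropy bounds volume growth is Yomdin's theorem [28]. We need a version that is uniform over time-dependent perturbations, and we derive it by his method from the following published lemma. Here $\|\cdot\|_r$ is the largest absolute value of a partial derivative of order between 1 and $r$.

**Lemma 9** (Yomdin–Gromov [28, 13]) *For all $r,d,d'$ there is a constant $C_r$ with the following property. Let $\varphi:[0,1]^d\to\mathbb R^{d'}$ be $C^r$ with $\|\varphi\|_r\le B$, where $B\ge1$, and let $Y$ be a cube of width 2. Then $\varphi^{-1}(Y)$ is covered by the images of at most $C_rB^{d/r}$ maps $\phi:[0,1]^d\to[0,1]^d$, each of which is $C^r$, is 1-Lipschitz for $\|\cdot\|_\infty$, and satisfies $\|\varphi\circ\phi\|_r\le1$.*

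This is the usual consequence of the algebraic lemma, applied to Taylor polynomials on subcubes of width about $B^{-1/r}$. Complete proofs of the algebraic lemma are given in [7, 4]. The choice of norms affects only $C_r$.

**Theorem 5** *For the system (10) and every $\eta>0$, there are $\sigma_0\in(0,1]$ and $c_0$, independent of $T$, such that $V(\xi)\le c_0\,\mathrm e^{(h_{\rm top}+\eta)T}$ whenever $\|\xi\|_\infty\le\sigma_0$. Consequently, for uniform perturbations with $\sigma\le\sigma_0/2$,*

$$\mathbb EN\le c_0\,\Gamma^{Cd}\sigma^{-d}\epsilon^{-d/2}\,\mathrm e^{(h_{\rm top}+\eta)T}.$$

*In particular, for fixed $\epsilon$ and $\sigma=1/T$,*

$$\limsup_{T\to\infty}\frac1T\ln\mathbb EN\le h_{\rm top}.$$

*Proof* By Theorem 3, it suffices to bound $V$. Below, $c$ denotes constants independent of $T$ and $\xi$. Changing $\psi_0$ and $\psi$ outside the cubes of radius 2 affects neither $\Lambda$ nor $V$, so we may assume that they have compact support. For $\|\xi\|_\infty\le1$, the perturbed step maps then have uniformly bounded derivatives of each positive order, and a common Lipschitz constant $L_0\ge1$ for $\|\cdot\|_\infty$.

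Choose $r$ with $(d/r)\ln L_0\le\eta/4$. Then choose $q$ with $C_r(2L_0^q)^{d/r}\le\mathrm e^{\eta q/2}$. By the chain rule, any composition $\Xi$ of $q$ perturbed steps satisfies $\|\Xi\circ\varphi\|_r\le L_0^q\beta+c\beta^2$ whenever $\|\varphi\|_r\le\beta\le1$. Fix $\beta$ so small that this is at most $2L_0^q\beta$.

*Volume near one sequence.* Given points $\bar z_0,\dots,\bar z_t$, let $\Omega$ be the set of $p\in[-2,2]^d$ with $\|z_i(p)-\bar z_i\|_\infty\le\beta$ for all $i\le t$. Cover $[-2,2]^d$ by the images of $c$ affine maps $\phi$ with $\|z_0\circ\phi\|_r\le\beta$.

Suppose that a map $\phi$ satisfies $\|z_{iq}\circ\phi\|_r\le\beta$, where $(i+1)q\le t$. Apply Lemma 9 to $\beta^{-1}z_{(i+1)q}\circ\phi$ and the cube centered at $\beta^{-1}\bar z_{(i+1)q}$. This replaces $\phi$ by at most $\mathrm e^{\eta q/2}$ maps $\phi\circ\phi'$. They cover the part of $\Omega$ covered by $\phi$ and satisfy $\|z_{(i+1)q}\circ\phi\circ\phi'\|_r\le\beta$.

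After $\lfloor t/q\rfloor$ rounds, $\Omega$ is covered by at most $c\,\mathrm e^{\eta t/2}$ maps $\phi$. Since every $\phi'$ is 1-Lipschitz, the first derivatives of $z_i\circ\phi$ are bounded by a constant for all $i\le t+1$. For any set $F$ of $d$ factors up to time $t+1$, a change of variables gives

$$\int_\Omega|\det Dv_F|\,dp\le\sum_\phi\int_{[0,1]^d}|\det D(v_F\circ\phi)|\le c\,\mathrm e^{\eta t/2}. \tag{11}$$

*Number of sequences.* Choose $t_1$ such that at most $\mathrm e^{(h_{\rm top}+\eta/2)t_1}$ orbit segments approximate the first $t_1$ terms of all orbits in $\Lambda$ to within $\beta/2$.

There are $t_2\ge t_1$ and $\sigma_0\in(0,1]$ with the following property. If $\|\xi\|_\infty\le\sigma_0$, then any perturbed trajectory that stays in the cube of radius $1+\sigma_0$ for $t_2$ steps has its first $t_1$ terms within $\beta/2$ of an orbit in $\Lambda$. Otherwise, a subsequence of counterexamples with $t_2\to\infty$ and $\sigma_0\to0$ would converge termwise to an orbit in $\Lambda$, a contradiction.

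Now let $z_0,\dots,z_t$ be a perturbed trajectory in that cube. Approximate it on consecutive blocks of length $t_1$ by the chosen segments, as long as $t_2$ steps remain. Approximate the remaining terms by points of a fixed finite $\beta$-net. This shows that all such trajectories lie within $\beta$ of one of at most $c\,\mathrm e^{(h_{\rm top}+\eta/2)t}$ sequences.

Finally, suppose $1/n\le\sigma_0$ and factor $k$ is a component of $y_{t+1}$. For $p\in P_k$, the points $z_0,\dots,z_t$ lie in the cube of radius $1+\sigma_0$. Summing (11) over the sequences gives $V_{k,F}\le c\,\mathrm e^{(h_{\rm top}+\eta)t}$. In the remaining cases, either $k\le d+n_y$ or $T$ is bounded, and $V_{k,F}\le c$. □

*Remark 2* If every orbit in $\Lambda$ converges to a fixed point, then $h_{\rm top}=0$ by the variational principle. The expected node count with $\sigma=1/T$ is then subexponential in $T$, even when there are unstable equilibria and several basins of attraction.

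### 5.1 A Bistable Example

This example shows that branching on dependent factors can save an exponential factor with no perturbation at all. Let $d=2$ and

$$y_0=\frac{p_1+p_2}8,\qquad y_{t+1}=\psi(y_t)\equiv\tfrac54y_t-y_t^3. \tag{12}$$

This is an Euler discretization of $\dot y=y-4y^3$. We fit the last two states to one pair of data by minimizing

$$f=\big\|(y_{T-1},y_T)-\big(\tfrac18,\tfrac{19}{128}\big)\big\|_\infty\qquad\text{over }p\in[-1,1]^2.$$

**Theorem 6** *For (12) with $T\ge2$, the following statements hold.*

1. *The optimal value is at least $1/384$.*
2. *Algorithm 1 satisfies $\mathbb E_sN\le(T\log_2(2/\epsilon))^C/\epsilon$.*
3. *Cover $[-1,1]^2$ by sub-boxes. On each sub-box $B$, compute a lower bound by minimizing $f$ over any convex set that contains $v(B)$. If all of these bounds are positive, there are at least $(19/16)^{T-1}$ sub-boxes.*

*Proof* The function $\psi$ maps $[-\frac12,\frac12]$ into itself. On this interval, $|\psi(y)|\ge|y|$, and $\psi'(y)\in[\frac12,\frac54]$ decreases with $|y|$. For $p\in[-\frac32,\frac32]^2$, which contains every $P_k$, all states lie in this interval.

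1. We have $\psi(\frac18)-\frac{19}{128}=\frac3{512}$. Since $\psi$ is $\frac54$-Lipschitz, $\frac3{512}\le(1+\frac54)f$, so $f\ge\frac1{384}$.

2. Assumption 1 holds with $L=11$ and $H=12$. Each $y_t$ is an increasing function of $p_1+p_2$. Thus $v_F$ is injective if $F$ contains a decision variable, and $\det Dv_F=0$ otherwise. Hence $V\le9$.

The slopes $\psi'(y_t)$ are nonincreasing in $t$. Consider a unit error in the equation for $y_t$. If $\psi'(y_t)\le1$, propagate it forward with $p$ fixed. All resulting changes are at most 1. If $\psi'(y_t)>1$, keep $y_t$ and later states fixed and solve the linearized equations backward. All earlier slopes exceed 1, so the states change by at most 1, and $p_1$ and $p_2$ need change by at most 4. Hence $K^*\le4$, and Theorem 2 applies.

3. The data point is the midpoint of $(0,\psi(0))$ and $(\frac14,\psi(\frac14))$. The lower bound on $B$ is therefore zero if $y_{T-1}$ takes both values $0$ and $\frac14$ on $B$.

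For $0\le y\le\frac14$ we have $\psi(y)\ge\frac{19}{16}y$. So $y_0\ge\frac14(16/19)^{T-1}$ implies $y_{T-1}\ge\frac14$. If $B$ contains $(u,-u)$ and $(u',-u')$ with $u<u'$, then it contains $(u',-u)$, where $y_0=(u'-u)/8$. Also, $y_{T-1}=0$ at $(u,-u)$. By the intermediate value theorem, a positive bound requires $u'-u<2(16/19)^{T-1}$. Covering the points $(u,-u)$ with $u\in[-1,1]$ gives the result. □

Part 3 applies even to the exact convex hull of the trajectories. No improvement of convex state relaxations can avoid this cost while branching is confined to boxes of decision variables.

## 6 Conclusion

We analyzed a reduced-space algorithm that branches on dependent factors and uses empty McCormick objects to discard the resulting infeasible regions. For $C^2$ operations with known derivative bounds and a fixed number of decision variables, its smoothed complexity is the volume of the true solution sets times $\sigma^{-d}\epsilon^{-d/2}$, up to a polynomial factor. For $C^\infty$ dynamic systems and perturbations of size $1/T$, the exponential rate in the horizon is at most the topological entropy. In this model, exponential growth with depth comes only from the size of the solution sets, and not from overestimation.

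The polynomial factors are large and have not been optimized, and no computational experiments are reported. It remains open whether similar bounds hold for nonsmooth operations, or for dynamic systems given the same perturbation at every time step. It would also be useful to combine the analysis with that of the cluster problem [11, 25], and with constraint-based refinement in the sense of [1, 27], so that only the nearly optimal part of the solution set is counted.
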